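# Second order optimality conditions for bang–bang control problems without the strict Legendre condition

Claude

*Autonomous unpublished manuscript*

**Abstract:** The standard sufficient conditions for a bang–bang control ask the switching function to cross zero at a nonzero speed. We determine what the Hessian of the switching time problem misses when this speed vanishes. The data are smooth, and the Hamiltonian is minimized at a single vertex of the control polyhedron except at finitely many times, when it is minimized on an edge. We add one nonnegative variable for each of these times. At a switching, this variable is an area and acts along a Lie bracket. At a zero of order three or more, its coefficient is the value of an isoperimetric problem for Young diagrams, which we solve explicitly. Positivity of the resulting form on a finite-dimensional cone implies a strong minimum with quadratic growth in an integral norm of the primitive of the control variation. If the Lagrange multiplier is unique, nonnegativity is necessary. If it is also normal, positivity is equivalent to this growth. No bounded number of additional switchings can replace the test.

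**Keywords:** bang–bang control, second order necessary and sufficient conditions, degenerate switching, induced optimization problem, isoperimetric problem.

## 1. Introduction

Osmolovskii and Maurer (2005, 2007) identified two quadratic forms for bang–bang controls. One is the form of Osmolovskii (see Milyutin and Osmolovskii, 1998). The other is the Hessian of the Lagrangian in the *induced problem* of Agrachev, Stefani and Zezza (2002), in which the switching times are varied. Their common value contains the terms $D^k(H)\bar\tau_k^2$, where $D^k(H)\ge0$ is the speed at which the switching function crosses zero.

The identity makes no use of the sign of $D^k(H)$. Both sufficient conditions, however, carry the separate hypothesis $D^k(H)>0$, the strict bang–bang Legendre condition. It is retained in the extensions to double switchings (Poggiolini and Spadini, 2011) and to piecewise regular extremals (Agrachev and Motta, 2026). We ask what the Hessian fails to see when $D^k(H)=0$.

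The answer is one number for each switching. A variation near a switching cuts a Young diagram off the corner of the trajectory, and the area of this diagram is a new variable. If the switching function has a zero of order one or two on at least one side, the new variable is too expensive to matter. Otherwise it enters the form with a finite coefficient $\kappa$, which depends on three Lie brackets of length four and is in general a transcendental function of them. Zeros of the switching function at which the control does not switch are covered as well.

We work with smooth data and Assumption 2.1 below. For a scalar control, this assumption says that the minimum principle holds and the switching function has finitely many zeros, of any order. Simultaneous switchings of several components are excluded. The sufficient condition (Theorem 7.1) allows any set of multipliers. The necessary condition (Theorem 7.2) assumes a unique multiplier.

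Several ideas have antecedents. Sarychev (1997) extended the first and second variations along a bang–bang extremal to obtain sufficient conditions for $L^1$-local time optimality. Comparing planar paths by an area integral is the method of Miele (1962). Our change of variables is an instance of the variation formula in Agrachev and Sachkov (2004). Measuring growth by the primitive of the control variation is customary for singular arcs; see Aronna, Bonnans, Dmitruk and Lotito (2012). Christof and Wachsmuth (2018) give no-gap conditions for the stronger property of quadratic growth in the $L^1$ norm of the control. Domínguez Corella and Veliov (2025) admit zeros of higher order in a study of Hölder stability. The need for an unbounded number of switchings has a counterpart in controllability (Kawski, 1988). To our knowledge, neither the coefficient $\kappa$ nor a finite-dimensional no-gap test at zeros of arbitrary order has been given before.

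Section 2 fixes the notation and Section 3 introduces the extended induced problem. In Section 4 we compute $\kappa$ and define the quadratic form. Section 5 represents the variations near the exceptional times, and Section 6 estimates the Lagrangian. The main theorems are proved in Section 7. Section 8 contains an example.

## 2. Basic notations and assumptions

Consider the problem
$$\text{Minimize } J(p)\quad\text{subject to}\quad F(p)\le0,\quad K(p)=0,\quad p=(x(0),x(T)),$$
$$\dot x=f(x,u)=f_0(x)+f_1(x)u,\qquad u(t)\in U,\quad 0\le t\le T. \tag{1}$$
Here $x\in\mathbb R^n$, the time $T$ is free, $U$ is a compact convex polyhedron, controls are measurable, and all data are $C^\infty$. The time-dependent problem of Osmolovskii and Maurer (2007) takes this form when time is adjoined to the state. We write $p=(x_0,x_1)$ and $\Phi=(J,F,K)$.

Let $\hat{\mathcal T}=(\hat x,\hat u)$ be an admissible trajectory on $[0,\hat T]$, where $\hat u$ takes values in the vertices of $U$ and has finitely many switchings. After dropping inactive constraints and subtracting a constant from $J$, we have $\Phi(\hat p)=0$.

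For $\mu=(\alpha_0,\alpha,\beta)$ put $l=\alpha_0J+\alpha F+\beta K$, and let $H=\psi f$. Denote by $\Lambda$ the set of all $\lambda=(\mu,\psi)$ such that $\alpha_0\ge0$, $\alpha\ge0$, $\alpha_0+|\alpha|+|\beta|=1$ and
$$-\dot\psi=\psi f_x(\hat x,\hat u),\quad \psi(0)=-l_{x_0}(\hat p),\quad \psi(\hat T)=l_{x_1}(\hat p),\quad \psi f(\hat x,\hat u)=0 .$$
The switching function is $\sigma(t)=\psi(t)f_1(\hat x(t))$. Beyond $\hat T$ we continue $\hat u$ by its last value, and $\hat x,\psi$ by their equations.

**ASSUMPTION 2.1** *There are a finite set $\theta=\{\hat\tau_1<\dots<\hat\tau_r\}\subset[0,\hat T]$ containing all switching times, edges $E_1,\dots,E_r$ of $U$, and a multiplier $\lambda\in\Lambda$ such that*
$$\operatorname*{Argmin}_{v\in U}\sigma(t)v=\{\hat u(t)\}\quad(t\in[0,\hat T]\setminus\theta),\qquad \operatorname*{Argmin}_{v\in U}\sigma(\hat\tau_k)v=E_k. \tag{2}$$

This assumption is in force throughout. Let $M$ be the set of all $\lambda\in\Lambda$ satisfying (2). The points of $\theta$ at which $\hat u$ does not switch are called *contact points*. Write $E_k=[u_k,v_k]$. At a switching, $u_k$ and $v_k$ are the values of $\hat u$ before and after $\hat\tau_k$. At a contact point, $u_k=\hat u(\hat\tau_k)$.

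We say that $\hat{\mathcal T}$ is a *strong minimum* if $J(p)\ge0$ for all admissible trajectories with $|T-\hat T|$ and $\max_{[0,\min\{T,\hat T\}]}|x-\hat x|$ sufficiently small. We say that *quadratic growth* holds if such trajectories satisfy $J(p)\ge c\rho^2$ for some $c>0$, where
$$\rho=|T-\hat T|+|x(0)-\hat x(0)|+|y(T)|+\int_0^T|y(t)|\,dt,\qquad y(t)=\int_0^t(u-\hat u)\,dt'.$$
Since $\rho$ vanishes only at $\hat{\mathcal T}$, quadratic growth implies a strict strong minimum.

## 3. The extended induced problem

### 3.1. Vector fields at the points of $\theta$

We write $e^{tX}$ for the flow of a field $X$, $e^{tX}_*$ for its action on fields, and $[X,Y]=Y'X-X'Y$. Put
$$X_k=f(\cdot,u_k),\quad Y_k=f(\cdot,v_k),\quad \hat c_k=\hat x(\hat\tau_k),\quad \varphi_k(t)=\sigma(t)(v_k-u_k).$$
Dropping the index $k$, define a field $W$ and a family of fields $Z(s)$ with $Z(0)=W$:
$$\begin{aligned}
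&\text{at a switching:}&& W=[Y,X],&& Z(s)=e^{aX}_*e^{-bY}_*W,\quad s=(a,b);\\
&\text{at a contact point:}&& W=Y-X,&& Z(s)=e^{-sX}_*W,\quad s\in\mathbb R .
\end{aligned}$$
For $\lambda\in M$ put $\omega(s)=\psi(\hat\tau)Z(s)(\hat c)$. By the adjoint equation, $\omega(s)=\varphi(\hat\tau+s)$ at a contact point.

At a switching, $\dot\varphi=-\psi W(\hat x)$ on both sides of $\hat\tau$. Hence $\omega(a,0)=-\dot\varphi(\hat\tau-a)$ and $\omega(0,b)=-\dot\varphi(\hat\tau+b)$. In particular, $\omega(0)=D^k(H)$. For small $a,b\ge0$, condition (2) gives
$$\int_0^a\omega(a',0)\,da'=\varphi(\hat\tau-a)\ge0,\qquad \int_0^b\omega(0,b')\,db'=-\varphi(\hat\tau+b)\ge0. \tag{3}$$

We call a switching *flat* (for $\lambda$) if $\omega(0)=0$ and $\nabla\omega(0)=0$. Equivalently, $\dot\varphi(\hat\tau)=\ddot\varphi(\hat\tau\pm0)=0$. The quadratic part of $\omega$ is $Aa^2+2Bab+Cb^2$, where
$$A=\tfrac12\psi[X,[X,W]],\qquad B=-\tfrac12\psi[X,[Y,W]],\qquad C=\tfrac12\psi[Y,[Y,W]] \tag{4}$$
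are evaluated at $\hat\tau$. At a flat switching, (3) implies $A,C\ge0$.

### 3.2. Endpoint map and critical cone

As in the induced problem, let $\zeta$ consist of $x_0$, $T$ and the switching times $\tau_k$. At a contact point set $\tau_k=\hat\tau_k$ if $\hat\tau_k<\hat T$, and $\tau_k=T$ if $\hat\tau_k=\hat T$. Let $\bar\zeta=\zeta-\hat\zeta$, $\eta\in\mathbb R^r$ and $z=(\bar\zeta,\eta)$.

Start at $x_0$ and apply the values of $\hat u$ with the shifted switching times. At each $\tau_k$, replace the current state $c$ by $e^{\eta_kW_k}c$. Denote the resulting pair of endpoints by $P(z)$. The map $P$ is smooth near $0$, and its restriction to $\eta=0$ is the endpoint map of the induced problem. Put $L=l\circ P$ and
$$\mathcal K=\{z:\ \eta\ge0,\ \ (J\circ P)'(0)z\le0,\ \ (F\circ P)'(0)z\le0,\ \ (K\circ P)'(0)z=0\}.$$

Let $N=(\Phi\circ P)_{\bar\zeta}(0)$. By Section 4 of Osmolovskii and Maurer (2007), a normalized $\mu$ with $\alpha_0,\alpha\ge0$ comes from an element of $\Lambda$ if and only if $\mu N=0$.

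The derivatives of $L$ involve only first order variations of the trajectory. Let $\hat\tau_0=0$ and $\hat\tau_{r+1}=\hat T$, with variations $\bar\tau_0=0$ and $\bar\tau_{r+1}=\bar T$. Let $f^j$ be the reference field on $[\hat\tau_j,\hat\tau_{j+1}]$; the first and last of these intervals may be single points. On this interval let $\bar x^j$ solve $\dot{\bar x}=f^j_x\bar x$, with
$$\bar x^0(0)=\bar x_0,\qquad \bar c_{j+1}=\big(\bar x^j+(\bar\tau_{j+1}-\bar\tau_j)f^j\big)\big|_{\hat\tau_{j+1}},\qquad \bar x^k(\hat\tau_k)=\bar c_k+\eta_kW_k(\hat c_k).$$

**PROPOSITION 3.1** *We have $P'(0)z=\bar p:=(\bar x_0,\bar c_{r+1})$ and $L'(0)z=\sum_k\omega_k(0)\eta_k$. Moreover,*
$$\begin{aligned}L''(0)(z,z)={}&\langle l_{pp}\bar p,\bar p\rangle+\sum_{k=1}^r\eta_k\,\psi W_k'(2\bar c_k+\eta_kW_k)\big|_{\hat\tau_k}\\
&+\sum_{j=0}^r\Big(\int_{\hat\tau_j}^{\hat\tau_{j+1}}\langle H_{xx}\bar x^j,\bar x^j\rangle\,dt+(\bar\tau_{j+1}-\bar\tau_j)\,\psi f^j_x(\bar x^j+\bar c_{j+1})\big|_{\hat\tau_{j+1}}\Big).\end{aligned}$$

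*Proof.* The final state is obtained by composing maps of the form $(x,t)\mapsto e^{tX}x$. The first two formulas follow from the chain rule, since $\psi\bar x^j$ is constant and $\psi f^j=0$.

By the same rule, $L''$ is the sum of $\langle l_{pp}\bar p,\bar p\rangle$ and the second derivatives of these maps, each multiplied by $\psi$. The derivative twice in $x$ gives the integral, as in Proposition 7.3 of Osmolovskii and Maurer (2007). The other derivatives contribute $\bar t\,\psi X'(2\bar x+\bar tX)$, evaluated at the end of the arc. ■

For $\eta=0$, the form $L''(0)$ is the Hessian of the induced problem. It therefore equals Osmolovskii's form, by Theorem 8.2 of the same paper.

## 4. An isoperimetric problem and the quadratic form

### 4.1. The constant $\kappa(A,B,C)$

A *diagram* is a compact set $\Gamma\subset\mathbb R^2_+$ that contains $[0,a]\times[0,b]$ whenever it contains $(a,b)$. Its area is denoted by $|\Gamma|$. A union of $m$ such rectangles is a *staircase with $m$ steps*. For $A,C\ge0$ and $q=Aa^2+2Bab+Cb^2$, put
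$$\kappa(A,B,C)=\inf_{|\Gamma|>0}\ \frac1{|\Gamma|^2}\iint_\Gamma q\,da\,db .$$
Let $\kappa^{(m)}$ be the infimum over staircases with at most $m$ steps. Every diagram is approximated in measure by staircases contained in it, so $\kappa^{(m)}\downarrow\kappa$.

If $b(a)$ is the height of $\Gamma$ above $a$, then $a\,b(a)\le\int_0^ab$. Therefore
$$\iint_\Gamma ab=\frac12\int a\,b(a)^2\,da\le\frac12\int b(a)\int_0^ab(a')\,da'\,da=\frac{|\Gamma|^2}4, \tag{5}$$
with equality for rectangles.

**PROPOSITION 4.1** *Let $G=\sqrt{AC}$.*

*(a) If $B\le-\frac23G$, then $\kappa=\frac23G+\frac12B$.*

*(b) If $G>0$ and $\gamma=B/G>-\frac23$, put $g(t)=1+2\gamma t+t^2$ and $h=\max\{0,-\frac32\gamma\}$. Then*
$$\kappa=\frac G2\left(\frac h{g(h)}+\int_h^1\frac{dt}{g(t)}\right)^{-1}. \tag{6}$$

*(c) If $G=0<B$, then $\kappa=0$.*

*The infimum is attained if $G>0$. In case (a) we have $\kappa^{(1)}=\kappa$. In cases (b) and (c) we have $\kappa^{(m)}>\kappa$ for every $m$.*

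For instance, $\kappa=G\sqrt{1-\gamma^2}/\arccos\gamma$ when $0\le\gamma<1$.

*Proof.* The maps $(a,b)\mapsto(ta,b/t)$, $t>0$, preserve diagrams, staircases and area. If $G>0$, we may therefore assume $A=C=1$ and $B=\gamma$.

*The case $\gamma\ge-\frac23$.* Here $0\le h\le1$. Put $g_*(t)=g(\max\{t,h\})>0$ and $I=\int_0^1dt/g_*$. If $h>0$, then $g(h)=1-h^2/3$, and
$$\int_0^t(g-g_*)\,dt'=\tfrac13t(t-h)^2\quad(t\le h),\qquad \int_0^t(g-g_*)\,dt'=0\quad(t\ge h).$$
If $h=0$, then $g_*=g$. In both cases $\int_0^1(g-g_*)\phi\,dt\ge0$ for every bounded nonincreasing $\phi\ge0$, since $\phi$ is a superposition of indicators of intervals $[0,t]$.

The half $\Gamma_1=\Gamma\cap\{b\le a\}$ has the form $\{(a,ta):0\le t\le1,\ 0\le a\le\varrho(t)\}$ with $\varrho$ nonincreasing. Its area is $\frac12\int_0^1\varrho^2dt$, and
$$\iint_{\Gamma_1}q=\frac14\int_0^1g\varrho^4dt\ \ge\ \frac14\int_0^1g_*\varrho^4dt=\frac{|\Gamma_1|^2}I+\frac14\int_0^1g_*\Big(\varrho^2-\frac{2|\Gamma_1|}{Ig_*}\Big)^2dt. \tag{7}$$
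Adding the same inequality for the other half, we obtain $\iint_\Gamma q\ge|\Gamma|^2/(2I)$.

Equality holds for the symmetric set with $\varrho=g_*^{-1/2}$, because this $\varrho$ is constant on $[0,h]$. This set is a diagram. Indeed, $g(t)$ increases and $g(t)/t^2$ decreases on $(h,1)$, so $\varrho$ is nonincreasing and $t\varrho$ is nondecreasing. This proves (6). For $\gamma=-\frac23$ it gives $\kappa=\frac13$, attained by the square.

Let $\gamma>-\frac23$, so that $h<1$, and suppose that $\kappa^{(m)}=\kappa$. Take a minimizing sequence of staircases with $m$ steps and area $1$. By (7) and its counterpart for the other half, $|\Gamma_1|\to\frac12$, and a subsequence satisfies $\varrho^2\to1/(Ig_*)$ almost everywhere. Each $\varrho$ consists of at most $2m$ pieces of the form $c$ or $c/t$. Along a further subsequence, pieces of the same type cover a fixed subinterval of $(h,1)$. On it $g$ would be a constant or a multiple of $t^2$, which is false.

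*The case $\gamma<-\frac23$.* Write $q=(a^2-\frac43ab+b^2)+2(\gamma+\frac23)ab$. The previous case and (5) give $\kappa\ge\frac13+\frac12(\gamma+\frac23)$, with equality for the square.

*The case $G=0$.* The maps above make $A$ and $C$ arbitrarily small. For $B\le0$, the assertions follow from (5). For $B>0$, formula (6) gives
$$0\le\kappa\le\kappa(\varepsilon,B,\varepsilon)\le B/\log(1+B/\varepsilon)\to0\qquad(\varepsilon\to0).$$
A staircase with $m$ steps contains a rectangle $[0,a]\times[0,b]$ of area at least $|\Gamma|/m$. Hence $\kappa^{(m)}\ge B/(2m^2)$. ■

### 4.2. The quadratic form

For $\lambda\in M$ put
$$\kappa_k(\lambda)=\begin{cases}\kappa(A_k,B_k,C_k)&\text{at a flat switching, with the numbers (4)},\\ +\infty&\text{at any other switching},\\ \frac12|\dot\varphi_k(\hat\tau_k)|&\text{at a contact point}.\end{cases}$$
The last value is zero unless $\hat\tau_k$ is $0$ or $\hat T$. With the convention $\infty\cdot0=0$, define
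$$\Omega(\lambda,z)=L''(0)(z,z)+2\sum_{k=1}^r\kappa_k(\lambda)\,\eta_k^2. \tag{8}$$

## 5. Representation of variations near the points of $\theta$

### 5.1. Edge controls

Fix a small $\delta>0$ and assume $|T-\hat T|<\delta/2$. The *windows* $I_k=[\hat\tau_k-\delta,\hat\tau_k+\delta]\cap[0,T]$ are disjoint. An *edge control* equals $\hat u$ outside the windows and $(1-w)u_k+wv_k$ in $I_k$, where $0\le w(t)\le1$.

To such a control we assign a measure $m_k=\int_{I_k}m^t\,dt$ for each window $I_k=[t^-,t^+]$. We also assign new switching times.

At a switching, put
$$a(t)=\int_t^{t^+}(1-w),\qquad b(t)=\int_{t^-}^tw,\qquad \tau_k=t^-+a(t^-)=t^+-b(t^+).$$
Let $m^t$ be $1-w(t)$ times the length measure on the segment $\{a(t)\}\times[0,b(t)]$. The substitution $a=a(t)$ shows that $m_k$ is the area measure on the diagram
$$\Gamma_k=\bigcup_t\,[0,a(t)]\times[0,b(t)]\subset[0,2\delta]^2.$$
Conversely, every small staircase, together with any $\tau_k$ close to $\hat\tau_k$, arises up to a null set from a bang–bang control. It suffices to let $(a(t),b(t))$ run along the $a$-axis, the outer boundary of the staircase, and the $b$-axis.

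At a contact point, $\tau_k$ is as in Section 3.2, and $m^t$ is the mass $w(t)$ at the point $s=t-\tau_k$.

In both cases let $\eta_k$ be the total mass of $m_k$. Thus a trajectory with an edge control has a parameter $z=(\bar\zeta,\eta)$ with $\eta\ge0$. Let $R\le3\delta$ be a bound for $|s|$ on the supports of all $m_k$.

**PROPOSITION 5.1** *For fixed $\delta$ there are $c,c'>0$ such that $c|z|\le\rho\le c'|z|$ for all trajectories with edge controls.*

*Proof.* In a switching window we have $b(t)-a(t)=t-\tau_k$, and hence
$$y(t)=y(t^-)+(v_k-u_k)\big(\min\{a(t),b(t)\}+(t-\tau_k)_+-(t-\hat\tau_k)_+\big).$$
Slicing $\Gamma_k$ by the lines $b-a=\mathrm{const}$ gives $\int_{I_k}\min\{a,b\}\,dt=\eta_k$. Across a switching window $y$ changes by $-(v_k-u_k)\bar\tau_k$. Across a contact window it changes monotonically by $(v_k-u_k)\eta_k$. Outside the windows it is locally constant. This proves the upper bound.

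Conversely, the values of $y$ between the windows, at $0$ and at $T$ are $O(\rho)$. Hence so are the increments just listed. Integrating the displayed formula then gives $\eta_k=O(\rho)$ at the switchings. ■

### 5.2. Expansion of the endpoint

Let $V$ be the fundamental matrix of $\dot V=f_x(\hat x,\hat u)V$. Put
$$V_k=V(\hat T)V(\hat\tau_k)^{-1},\qquad d_k=\int\big(Z_k(s)-W_k\big)(\hat c_k)\,m_k(ds).$$
Then $d_k=O(R\eta_k)$.

**PROPOSITION 5.2** *For a trajectory with an edge control and small $z$,*
$$p=P(z)+\Big(0,\sum_kV_kd_k\Big)+O(R|z|^2). \tag{9}$$
*For every $\lambda\in M$,*
$$l(p)=\tfrac12L''(0)(z,z)+\sum_k\int\omega_k\,dm_k+O\big(R|z|^2+|z|^3\big). \tag{10}$$
*The constants do not depend on $\delta$ or on the control.*

*Proof.* In a switching window, define $\xi(t)$ by $x(t)=e^{b(t)Y}e^{-a(t)X}\xi(t)$. We have $\dot x=(1-w)X+wY$, $\dot b=w$ and $-\dot a=1-w$. Hence
$$\dot\xi=(1-w)\,e^{aX}_*\big(e^{-bY}_*X-X\big)(\xi).$$
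Recall that $\frac d{db}e^{-bY}_*X=e^{-bY}_*W$. In a contact window, put $x(t)=e^{(t-\tau_k)X}\xi(t)$. In both cases we obtain the exact equation
$$\dot\xi=\int Z(s)(\xi)\,m^t(ds). \tag{11}$$
Moreover, $c:=\xi(t^-)$ is obtained from $x(t^-)$ by following $X$ up to time $\tau_k$. The point $x(t^+)$ is obtained from $\xi(t^+)$ by following the next reference field from time $\tau_k$. Thus the control acts exactly as a jump from $c$ to $\xi(t^+)$ at time $\tau_k$.

Let $\eta(t)$ be the mass accumulated up to time $t$, and let $\xi^0(t)=e^{\eta(t)W}c$. Then
$$\frac d{dt}(\xi-\xi^0)=\dot\eta\,\big(W(\xi)-W(\xi^0)\big)+\int(Z(s)-W)(\xi)\,m^t(ds).$$
Near $\hat c_k$, the $C^1$ norm of $Z(s)-W$ is $O(R)$. Gronwall's inequality gives $\xi-\xi^0=O(R\eta_k)$, so the first term on the right has integral $O(R\eta_k^2)$. In the second term we replace $\xi$ by $\hat c_k$, using $|\xi-\hat c_k|\le|c-\hat c_k|+O(\eta_k)$. This yields
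$$e_k:=\xi(t^+)-e^{\eta_kW_k}c=d_k+O\big(R\eta_k(\eta_k+|c-\hat c_k|)\big).$$

Let $\tilde P(z,e)$ be defined like $P(z)$, with the vector $e_k$ added after the $k$-th jump. This map is smooth, and $p=\tilde P(z,e)$. Since $e=O(R|z|)$, we have $c-\hat c_k=O(|z|)$ in every window. Now (9) follows from
$$\tilde P(z,e)=P(z)+\Big(0,\sum_kV_ke_k\Big)+O\big(|e|(|z|+|e|)\big).$$

Finally, $l_{x_1}(\hat p)V_kd_k=\psi(\hat\tau_k)d_k=\int\omega_k\,dm_k-\omega_k(0)\eta_k$. By Proposition 3.1, the terms $\omega_k(0)\eta_k$ cancel against $L'(0)z$. This proves (10). ■

## 6. Estimates of the Lagrangian

### 6.1. The cost of a window

**PROPOSITION 6.1** *Let $\lambda\in M$, and let $\kappa'<\kappa_k(\lambda)$ be a real number. If $\delta$ is sufficiently small, then $\int\omega_k\,dm_k\ge\kappa'\eta_k^2$ for every edge control.*

*Proof.* At a contact point, $\omega\ge0$ on the support of $m_k$, which settles the case $\kappa'\le0$. If $\kappa'>0$, then $\hat\tau_k$ is $0$ or $\hat T$, and $\omega(s)\ge2\kappa'|s|$ on the support for small $\delta$. The measure lies on a half-line and has density at most $1$. Hence $\int|s|\,dm_k\ge\eta_k^2/2$.

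Consider a switching, and write $\Gamma=\Gamma_k$. If $\omega(0)>0$, then $\iint_\Gamma\omega\ge c|\Gamma|\ge c|\Gamma|^2/(4\delta^2)$, which suffices.

Otherwise $\omega(0)=0$, and
$$\omega(a,b)=\omega(a,0)+\omega(0,b)+ab\,e(a,b),$$
where $e$ is continuous and $e(0)=2B$. Let $a_\Gamma(b)$ be the width of $\Gamma$ at height $b$. By (3),
$$\iint_\Gamma\omega(a,0)\,da\,db=\int\varphi\big(\hat\tau-a_\Gamma(b)\big)\,db\ge0, \tag{12}$$
and likewise for $\omega(0,b)$. By (5), the integral of the third term is $O(|\Gamma|^2)$.

Suppose that the switching is not flat, say $\omega_a(0)\ne0$. Then (3) gives $\varphi(\hat\tau-a)\ge ca^2$ for small $a$. By the Cauchy–Schwarz inequality, (12) is at least $c|\Gamma|^2/(2\delta)$. This suffices for small $\delta$.

Suppose that the switching is flat, and let $0<\varepsilon<1$. For small $a$ we have $\varphi(\hat\tau-a)\ge(1-\varepsilon)Aa^3/3$. This follows from Taylor's formula if $A>0$, and from (3) if $A=0$. Hence (12) is at least $(1-\varepsilon)\iint_\Gamma Aa^2$. The same argument applies to $\omega(0,b)$ and $C$. Also, $e\ge2B-\varepsilon$ for small $\delta$. Using (5) again, we get
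$$\iint_\Gamma\omega\ge(1-\varepsilon)\iint_\Gamma q-(2|B|+1)\varepsilon|\Gamma|^2\ge\big((1-\varepsilon)\kappa_k-(2|B|+1)\varepsilon\big)|\Gamma|^2.$$
It remains to take $\varepsilon$ small. ■

### 6.2. Arbitrary controls

For a trajectory $(x,u)$ of (1), define an edge control $\tilde u$ as follows. It equals $\hat u$ outside the windows, and in $I_k$ it is the point of $E_k$ nearest to $u(t)$. Let $\tilde x$ be the corresponding state with the same $x_0$ and $T$. Let $\tilde p$ be its pair of endpoints and $z$ its parameter. Put $\nu=\int_0^T|u-\tilde u|\,dt$.

**PROPOSITION 6.2** *Let $\lambda\in M$, and let $\delta$ be sufficiently small and fixed. Along any sequence of trajectories with $T\to\hat T$ and $\max|x-\hat x|\to0$, we have*
$$z\to0,\qquad \nu\to0,\qquad p-\tilde p=O(\nu),\qquad \rho=O(|z|+\nu).$$
*Moreover, there is $c>0$ such that eventually $l(p)\ge l(\tilde p)+c\nu$.*

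*Proof.* On $[0,\min\{T,\hat T\}]$, integration by parts gives
$$\int\sigma(u-\hat u)\,dt=\int\psi(\dot x-\dot{\hat x})\,dt+o(1)=o(1).$$
By (2), the integrand on the left is nonnegative. Outside any neighbourhood of $\theta$ it is at least a positive multiple of $|u-\hat u|$. Hence $u\to\hat u$ in $L^1$.

Since $|\tilde u-\hat u|\le|u-\hat u|$, also $\tilde u\to\hat u$ in $L^1$ and $\nu\to0$. Proposition 5.1 gives $z\to0$ and the bound for $\rho$. Gronwall's inequality gives $\max|x-\tilde x|=O(\nu)$.

Next, there is $c>0$ such that
$$\sigma(t)(u-\tilde u)\ge2c\,|u-\tilde u|\qquad\text{on }[0,T]. \tag{13}$$
Outside the windows this follows from (2) and continuity. For a window, note that $v\mapsto\sigma(\hat\tau_k)(v-u_k)$ vanishes on $E_k$ and is positive at all other vertices. By convexity of the distance, it is at least $c_0\operatorname{dist}(v,E_k)$ on $U$, with $c_0>0$. This gives (13) with $\sigma(\hat\tau_k)$ in place of $\sigma(t)$, and then with $\sigma(t)$ for small $\delta$.

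Put $\Delta=x-\tilde x$. Then
$$\frac d{dt}(\psi\Delta)=\psi f_1(x)(u-\tilde u)+\psi\big(f(x,\tilde u)-f(\tilde x,\tilde u)-f_x(\hat x,\hat u)\Delta\big).$$
The last term is $O\big(\nu(|x-\hat x|+|\tilde x-\hat x|+|\tilde u-\hat u|)\big)$, so its integral is $o(\nu)$. Therefore
$$l(p)-l(\tilde p)=\psi(T)\Delta(T)+o(\nu)=\int_0^T\sigma(u-\tilde u)\,dt+o(\nu),$$
and (13) completes the proof. ■

## 7. Necessary and sufficient conditions

**THEOREM 7.1** *Let Assumption 2.1 hold. Suppose that for every $z\in\mathcal K\setminus\{0\}$ there is $\lambda\in M$ with $\Omega(\lambda,z)>0$. Then quadratic growth holds. In particular, $\hat{\mathcal T}$ is a strict strong minimum.*

*Proof.* For each unit vector $z\in\mathcal K$, choose $\lambda\in M$ and real numbers $\kappa_k'<\kappa_k(\lambda)$ such that the form
$$Q(z)=\tfrac12L''(0)(z,z)+\sum_k\kappa_k'\eta_k^2$$
is positive at $z$. By compactness, there are finitely many such pairs $(\lambda^j,Q_j)$ and a number $\varepsilon>0$ with the following property:
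$$\max_jQ_j(z)\ge2\varepsilon|z|^2 \tag{14}$$
whenever $\eta\ge0$ and each remaining relation defining $\mathcal K$ is violated by at most $\varepsilon|z|$. If $\mathcal K=\{0\}$, any single pair will do.

Suppose that growth fails. Then there are admissible trajectories, converging as in Proposition 6.2, with $\rho>0$ and $J(p)\le o(\rho^2)$. Let $l_j$ correspond to $\lambda^j$. Admissibility and Proposition 6.2 give $l_j(p)\le o(|z|^2+\nu^2)$.

For a sufficiently small fixed $\delta$, formula (10) and Propositions 6.1 and 6.2 show that eventually
$$Q_j(z)-\varepsilon|z|^2+c\nu\le l_j(p)\le o(|z|^2+\nu^2)\qquad\text{for all }j. \tag{15}$$
Hence $\nu=O(|z|^2)$. Since $\rho>0$, it follows that $z\ne0$.

By (9), we have $p-\hat p=P'(0)z+O(\delta|z|)+O(|z|^2)$, where the constant in $O(\delta|z|)$ does not depend on $\delta$. Also $J(p)\le o(|z|^2)$, $F(p)\le0$ and $K(p)=0$. Thus, if $\delta$ was chosen small enough, (14) eventually applies to $z$. Together with (15) it gives $\varepsilon|z|^2\le o(|z|^2)$, a contradiction. ■

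**THEOREM 7.2** *Let Assumption 2.1 hold, and suppose that $\Lambda$ consists of a single element $\lambda$.*

*(a) If $\hat{\mathcal T}$ is a strong minimum, then $\Omega(\lambda,z)\ge0$ on $\mathcal K$.*

*(b) If $\alpha_0>0$, then quadratic growth holds if and only if $\Omega(\lambda,z)>0$ on $\mathcal K\setminus\{0\}$.*

*Proof.* Let $z=(\bar\zeta,\eta)\in\mathcal K$ and $\chi\in\mathbb R$ satisfy $\Omega(\lambda,z)<2\alpha_0\chi$. We construct admissible bang–bang trajectories with parameters $\varepsilon z+o(\varepsilon)$ and with $J(p)\le\chi\varepsilon^2$, for all small $\varepsilon>0$.

*Step 1: the variations.* Since $\Omega(\lambda,z)$ is finite, $\eta_k=0$ at every switching that is not flat. There we only shift the switching time. At a flat switching, choose a staircase $\Gamma_k$ of area $\eta_k$ for which $\iint_{\Gamma_k}q_k$ is close to $\kappa_k\eta_k^2$. We use the control with diagram $\sqrt\varepsilon\,\Gamma_k$. At a contact point, take $w=1$ on an interval of length $\varepsilon\eta_k$, and $w=0$ elsewhere in the window. This interval starts at $\tau_k$ if $\hat\tau_k<\hat T$, and ends at $T$ otherwise.

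Then $R=O(\sqrt\varepsilon)$, and Taylor's formula gives
$$d_k=\varepsilon^{3/2}d_k'+\varepsilon^2d_k''+O(\varepsilon^{5/2}).$$
At a flat switching, $\psi(\hat\tau_k)d_k'=0$ and $\psi(\hat\tau_k)d_k''=\iint_{\Gamma_k}q_k$. At a contact point, $d_k'=0$ and $\psi(\hat\tau_k)d_k''=\kappa_k\eta_k^2$.

Take $\zeta=\hat\zeta+\varepsilon\bar\zeta+\varepsilon^{3/2}\zeta'+\varepsilon^2\zeta''$, where $\zeta'$ and $\zeta''$ will be chosen below. By (9),
$$\Phi(p)=\varepsilon(\Phi\circ P)'(0)z+\varepsilon^{3/2}(N\zeta'+g')+\varepsilon^2(N\zeta''+g'')+O(\varepsilon^{5/2}), \tag{16}$$
where
$$g'=\Phi_{x_1}(\hat p)\sum_kV_kd_k',\qquad g''=\tfrac12(\Phi\circ P)''(0)(z,z)+\Phi_{x_1}(\hat p)\sum_kV_kd_k''.$$
We have $\mu g'=0$. If the staircases are chosen close enough to optimal, then $\mu g''<\alpha_0\chi$.

*Step 2: the choice of $\zeta'$ and $\zeta''$.* Write $g\preceq0$ if the components of $g$ belonging to $J$ and $F$ are nonpositive and those belonging to $K$ vanish. The cone $\operatorname{Im}N+\{g:g\preceq0\}$ is polyhedral, hence closed. By uniqueness of the multiplier, its polar is the ray through $\mu$. The cone is therefore the half-space $\{g:\mu g\le0\}$.

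Consequently, we can choose $\zeta'$ with $N\zeta'+g'\preceq0$. For a small $\iota>0$, we can also choose $\zeta''$ with
$$N\zeta''+g''-(\chi,0,0)+\iota(1,\mathbf 1,0)\preceq0 ,$$
where $\mathbf 1=(1,\dots,1)$. Since $z\in\mathcal K$, formula (16) gives
$$J(p)\le(\chi-\iota)\varepsilon^2+O(\varepsilon^{5/2}),\qquad F(p)\le-\iota\varepsilon^2\mathbf 1+O(\varepsilon^{5/2}),\qquad K(p)=O(\varepsilon^{5/2}).$$

*Step 3: the equality constraints.* The rows of $N$ belonging to $K$ are linearly independent. Otherwise $\Lambda$ would contain two multipliers with $\mu=\pm(0,0,\beta)$. The endpoint is a composition of finitely many flows and depends smoothly on $(\sqrt\varepsilon,\zeta)$. By the implicit function theorem, a change of $\zeta$ of size $O(\varepsilon^{5/2})$ restores $K(p)=0$. For small $\varepsilon$ we still have $J(p)\le\chi\varepsilon^2$ and $F(p)\le0$. These trajectories converge uniformly to $\hat{\mathcal T}$, which completes the construction.

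*Step 4: conclusion.* If $\Omega(\lambda,z)<0$, we can take $\chi<0$. This proves (a).

Suppose that $\alpha_0>0$ and that growth holds. By Proposition 5.1, the constructed trajectories satisfy $J(p)\ge c\varepsilon^2|z|^2$ for small $\varepsilon$, where $c>0$ does not depend on $\chi$. Hence $\chi\ge c|z|^2$ whenever $2\alpha_0\chi>\Omega(\lambda,z)$. This means that $\Omega(\lambda,z)\ge2\alpha_0c|z|^2$. The converse implication in (b) is Theorem 7.1. ■

If there are no contact points and no flat switchings for some $\lambda\in M$, then $\Omega(\lambda,z)=+\infty$ for $\eta\ne0$. Positivity of the Hessian of the induced problem on its critical cone is then sufficient, even if some $D^k(H)$ vanish.

For smooth data, Theorem 7.1 also contains the classical condition with a maximum over all multipliers satisfying the minimum principle. Indeed, suppose that there are no contact points and that $\lambda^*\in M$ has all $D^k(H)>0$. Then $\eta=0$ on $\mathcal K$ by Proposition 3.1. Any $\lambda$ satisfying the minimum principle can be replaced by the normalization of $\lambda+\varepsilon\lambda^*$, which lies in $M$.

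## 8. An example

Let $\gamma,k\in\mathbb R$. On the fixed interval $[-1,1]$, with $|u|\le1$, consider the problem
$$\text{Minimize }\ x_3(1)-k\,(x_2(1)-1)^2-(x_2(1)-1)^3,$$
$$\dot x_1=u,\qquad \dot x_2=x_1,\qquad \dot x_3=\tfrac13(1+\gamma)x_1^3+(1-\gamma)t^2x_1,$$
$$x_1(\pm1)=1,\qquad x_2(-1)=x_3(-1)=0.$$
Take $\hat u=\operatorname{sign}t$, so that $\hat x_1=|t|$. The multiplier is unique and normal. After rescaling to $\alpha_0=1$, the switching function is $\sigma=-\frac23t^3$, whatever the values of $\gamma$ and $k$. The constraint $x_1(1)=1$ fixes the switching time, so the critical cone of the induced problem is $\{0\}$. Thus every hypothesis of the classical sufficient condition holds, except for $D^1(H)>0$.

The switching is flat, with $A=C=4$ and $B=4\gamma$. The cone $\mathcal K$ is the half-line $\bar\zeta=0$, $\eta\ge0$, on which
$$\Omega=8\big(\kappa(1,\gamma,1)-k\big)\eta^2 .$$

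This can be checked directly. In the coordinates $a=(x_1-t)/2$ and $b=(x_1+t)/2$, the region between $|t|$ and an admissible $x_1(t)$ is a diagram $\Gamma\subset[0,1]^2$. The increment of the cost is exactly
$$4\iint_\Gamma(a^2+2\gamma ab+b^2)\,da\,db-4k|\Gamma|^2-8|\Gamma|^3. \tag{17}$$
The infimum defining $\kappa$ is attained, so $\hat u$ gives a strong minimum if and only if $k<\kappa(1,\gamma,1)$. For $\gamma=0$ the threshold is $2/\pi$, whereas rectangles, which correspond to two additional switchings, give $2/3$. In particular, the strict Legendre condition cannot simply be omitted from the classical theorem.

Finally, let $\gamma>-\frac23$ and $k=\kappa(1,\gamma,1)$. For a bang–bang control with at most $m$ switchings, (17) is at least $4(\kappa^{(m)}-\kappa)|\Gamma|^2-8|\Gamma|^3$. By Proposition 4.1, this is positive for small $|\Gamma|>0$. For small dilations of the optimal diagram, however, (17) equals $-8|\Gamma|^3$. Hence, for every $m$, the control $\hat u$ is a strict local minimum among bang–bang controls with at most $m$ switchings, and yet it is not a strong minimum.
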